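# The Complexity of Recognizing Totally Dual Integral Systems with Fractional Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a matrix with entries in $\{0,\frac12,1\}$ and at most five nonzero entries in each row and each column, and let $b$ be an integral vector. We prove that it is $\Pi_2^p$-complete to decide whether the system $Ax\ge b$, $x\ge 0$

(1) is totally dual integral (TDI), and

(2) is box-totally dual integral (box-TDI),

even when it is known to define an integral polyhedron. Both problems lie in $\Pi_2^p$ for all rational systems. Hence the conjecture of Edmonds and Giles that recognizing rational TDI systems is co-NP-complete holds if and only if NP = co-NP. With unrestricted rational coefficients, (1) is already $\Pi_2^p$-complete in two variables. For the $0$–$1$ covering systems with two 1's per column studied by Ding, Feng, and Zang, we show that recognition is co-NP-complete with at most four 1's per row and polynomial with at most three.

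**Key words:** linear system, total dual integrality, Hilbert basis, polynomial hierarchy.

## 1 Introduction

A min-max theorem is often proved by showing that a linear program and its dual both have integral optimal solutions. One would like to know how hard it is to tell, from the constraints alone, whether this happens for every integral objective. The answer is known when the constraint matrix is integral. Here we determine it for rational matrices.

A rational system $Ax\ge b$ is *totally dual integral* (TDI) if the maximum in

$$\min\{w^Tx \mid Ax\ge b\}=\max\{y^Tb \mid y^TA=w^T,\ y\ge 0\}$$

is attained by an integral $y$ whenever $w$ is integral and the optimum is finite. Sign constraints, when present, count as ordinary rows. The system is *box-TDI* if it is TDI after the addition of arbitrary rational or infinite bounds $l\le x\le u$. A polyhedron is *box-TDI* if some box-TDI system defines it. By a theorem of Edmonds and Giles [6], a TDI system with integral right-hand side defines an integral polyhedron.

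Schrijver [15] posed three recognition problems, each with a rational linear system as input.

**Problem 1.1** *Decide whether its polyhedron is integral.*

**Problem 1.2** *Decide whether the system is TDI.*

**Problem 1.3** *Decide whether the system is box-TDI.*

The following conjecture of Edmonds and Giles [7] is recorded in [5].

**Conjecture 1.4** *Problem 1.2 is co-NP-complete.*

Problem 1.1 is co-NP-complete by Papadimitriou and Yannakakis [13]. Problems 1.2 and 1.3 are in co-NP when the matrix is integral [15]. Ding, Feng, and Zang [5] proved all three problems co-NP-complete for systems $Ax\ge \mathbf 1$, $x\ge0$ in which $A$ is a $0$–$1$ matrix with two 1's in each column. Later, Pap [12] proved co-NP-completeness for conic TDI systems, and Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo [2] did so for box-TDI polyhedra. None of these results places the general Problems 1.2 and 1.3 in NP or in co-NP, a question left open in [5].

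Our main result gives their exact complexity. Recall that $\Pi_2^p$ is the class of problems of the form "for every short string there is a short string passing a polynomial-time test".

**Theorem 1.5** *Problems 1.2 and 1.3 are $\Pi_2^p$-complete. Both remain $\Pi_2^p$-hard for systems $Ax\ge b$, $x\ge0$ that define an integral box-TDI polyhedron and in which $A$ has at most five nonzero entries in each row and each column. Moreover, either one of the following may be required:*

*(1) the entries of $A$ are in $\{0,\frac12,1\}$ and $b$ is integral;*

*(2) $b=\mathbf 1$ and every nonzero entry of $A$ is the reciprocal of an integer between 2 and 10.*

Thus neither problem is in NP or in co-NP unless NP = co-NP. If NP = co-NP, then $\Pi_2^p$ = co-NP. So Conjecture 1.4 is equivalent to NP = co-NP.

The same phenomenon occurs for integral matrices. Call a system *totally dual $1/k$-integral* if it satisfies the definition of TDI with "$y$ integral" replaced by "$ky$ integral".

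**Theorem 1.6** *For every fixed $k\ge2$, it is $\Pi_2^p$-complete to decide whether $Mx\ge0$ is totally dual $1/k$-integral, where $M$ is a given matrix with entries in $\{0,1,\dots,k\}$.*

Cook, Lovász, and Schrijver [4] test total dual integrality in polynomial time for integral matrices of fixed rank. Their integrality hypothesis cannot be dropped unless P = NP.

**Theorem 1.7** *Consider rational systems in a fixed number $n$ of variables. Problem 1.2 is NP-complete for $n=1$ and $\Pi_2^p$-complete for $n\ge2$. Problem 1.3 is NP-complete for every $n\ge1$.*

Finally, we sharpen the theorem of [5] within its own class of matrices.

**Theorem 1.8** *Let $A$ be a $0$–$1$ matrix with exactly two 1's in each column and at most $d$ 1's in each row. For the systems $Ax\ge\mathbf 1$, $x\ge0$, Problems 1.1–1.3 are co-NP-complete if $d\ge4$ and polynomially solvable if $d\le3$.*

Several ingredients come from earlier work. Our graphs are rings of parallel paths, as in the reduction of [5]. The variable and clause gadgets follow the usual exact cover reductions [8], a quantified version of which is due to McLoughlin [11]. The case $n=1$ of Theorem 1.7 is integer knapsack in disguise, and we claim no novelty for it. The case $n=2$ reads a truth assignment from the digits of a target number, as in Matsubara's work on the Frobenius problem [10] (see also Rothvoss [14]). The main additional difficulty here is that every integral vector of every normal cone must be controlled.

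In Section 2 we prove the upper bound and show that, for certain systems, both properties are equivalent to a condition on odd cycles. In Section 3 we show that this condition is hard to test, and prove Theorems 1.5 and 1.6. Sections 4 and 5 prove Theorems 1.7 and 1.8.

## 2 Equivalence

A vector is *generated* by a finite set $H\subseteq\mathbb Q^n$, or by a matrix with row set $H$, if it is a nonnegative integral combination of members of $H$. The set $H$ is a *Hilbert basis* if it generates every integral vector in $\operatorname{cone}(H)$. Its members need not be integral.

For a feasible point $x$ of a system, $H(x)$ denotes the set of rows active at $x$. The letter $J$ always denotes a set of unit vectors and negatives of unit vectors. The following criteria go back to Giles and Pulleyblank [9] and Cook [3].

**Lemma 2.1** *(a) A rational system is TDI if and only if $H(x)$ is a Hilbert basis for every feasible $x$. It suffices to test one point of each minimal face.*

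*(b) It is box-TDI if and only if $H(x)\cup J$ is a Hilbert basis for every feasible $x$ and every $J$.*

**Proof.** By complementary slackness, $x$ is optimal for $w$ if and only if $w\in\operatorname{cone}(H(x))$. In that case the dual optima are the representations of $w$ as nonnegative combinations of $H(x)$. A finite optimum is attained on a minimal face, so (a) follows. Every set $H(x)$ occurs at a rational point $x$, and a box containing that point can be chosen with any prescribed set of active bounds. So (b) follows from (a). ∎

**Lemma 2.2** *Problems 1.2 and 1.3 belong to $\Pi_2^p$.*

**Proof.** Let $D$ be a common denominator of the matrix entries, let $H=H(x)\cup J$, and let $w=\sum_{h\in H}\lambda_hh$ be integral, with $\lambda\ge0$. The vector $\sum_h D\lfloor\lambda_h/D\rfloor h$ is integral and generated by $H$. Subtracting it from $w$ leaves an integral vector of $\operatorname{cone}(H)$ with maximum norm at most $D\sum_h\|h\|_\infty$. So only vectors $w$ within this bound need to be tested, and they have polynomial size.

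By Lemma 2.1, the system is box-TDI if and only if, for every set $R$ of rows, every $J$, and every such $w$, one of the following holds:

- $R$ is not of the form $H(x)$;
- $w\notin\operatorname{cone}(R\cup J)$;
- $w$ is generated by $R\cup J$.

The first two alternatives are decided by linear programming. The third is an integer program, and hence in NP [15, Chapter 17]. For total dual integrality, take $J=\emptyset$. ∎

Write $\chi^S$ for the incidence vector of a set $S$, and regard an edge as a set of two vertices. The next theorem rests on the classical half-integrality of systems defined by graphs (see Balinski [1]). That the polyhedron in it is box-TDI was shown in [2].

**Theorem 2.3** *Let $G=(V,E)$ be a simple graph, let $p$ be a positive integral vector on $V$, and let $A$ be a rational matrix with columns indexed by $V$. Suppose that*

*(a) every row of $A$ lies in $\operatorname{cone}\{\chi^e \mid e\in E\}$; and*

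*(b) $A$ generates $\chi^e$ for every $e\in E$.*

*Then the system $Ax\ge Ap$, $x\ge0$ defines an integral box-TDI polyhedron, and the following are equivalent:*

*(i) the system is TDI;*

*(ii) the system is box-TDI;*

*(iii) $A$ generates $\chi^{V(C)}$ for every odd cycle $C$ of $G$.*

**Proof.** The implication (ii)⇒(i) is immediate.

(i)⇒(iii). Since $p$ is positive, $H(p)$ is the row set of $A$. By (b), its cone contains $\chi^{V(C)}=\frac12\sum_{e\in E(C)}\chi^e$. Now apply Lemma 2.1.

(iii)⇒(ii). Let $x$ be feasible and put $d=x-p$. Then $Ad\ge0$, so (b) gives $d^T\chi^e\ge0$ for every edge $e$. Let $E_0$ be the set of edges for which equality holds. By (a), each row of $A$ active at $x$ lies in $\operatorname{cone}\{\chi^e\mid e\in E_0\}$.

Let $w$ be an integral vector in $\operatorname{cone}(H(x)\cup J)$. We may assume that $J$ contains the rows of the sign constraints active at $x$. By Carathéodory's theorem, $w$ is a nonnegative combination of linearly independent members of $\{\chi^e\mid e\in E_0\}\cup J$.

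Suppose that $m$ edge vectors and $h$ members of $J$ have nonintegral coefficients, and let $W$ be the union of their supports. Since $w$ is integral, each vertex of $W$ lies in at least two of these supports. Together with independence, this gives

$$2|W|\le 2m+h\le 2(m+h)\le 2|W|.$$

So $h=0$, and the $m$ edges form vertex-disjoint cycles. These cycles are odd, by independence. The fractional parts of the coefficients of two consecutive edges add up to 1, so they all equal $\frac12$.

Hence $w$ is generated by $J$, the vectors $\chi^e$ with $e\in E_0$, and the vectors $\chi^{V(C)}$ for odd cycles $C$ with $E(C)\subseteq E_0$. Every vector of the last two kinds is generated by $A$ and is orthogonal to $d$. As $Ad\ge0$, its representation uses only rows active at $x$. Thus $H(x)\cup J$ generates $w$, and (ii) follows from Lemma 2.1.

Finally, (a) and (b) show that the polyhedron is

$$\{x\ge0 \mid x_u+x_v\ge p_u+p_v \text{ for all } uv\in E\},$$

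whatever $A$ is. Apply the equivalence to the matrix whose rows are all the vectors $\chi^e$ and $\chi^{V(C)}$. We obtain a box-TDI description with integral right-hand side, so the polyhedron is box-TDI and integral. ∎

## 3 Complexity

We first treat a combinatorial form of condition (iii).

**Cycle tiling problem**

INSTANCE: A simple graph $G$ and a family of edge sets of $G$, called *tiles*.

QUESTION: Can the edge set of every odd cycle of $G$ be partitioned into tiles?

**Theorem 3.1** *The cycle tiling problem is $\Pi_2^p$-complete.*

**Proof.** Membership is clear. For hardness we use the $\Pi_2^p$-complete problem [16, 18] of deciding a sentence

$$\forall u_1\dots u_r\ \exists v_1\dots v_q\ \ \varphi,$$

where $\varphi$ is a conjunction of clauses $c_1,\dots,c_m$, each with at most three literals.

We may assume that each $v_j$ occurs exactly twice unnegated and once negated. To arrange this, replace the occurrences of an existential variable by distinct new existential variables, and add a cycle of implications among them, as in Tovey [17]. Each new variable then occurs three times, with both signs, and we negate it if necessary.

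The graph $G=(V,E)$ is built from vertex-disjoint pieces, each with two ends. Every occurrence $o$ of a literal receives its own edge $e_o$.

(1) The piece of $u_i$ consists of two internally disjoint paths $P_i^1$ and $P_i^0$ of positive even length with the same ends. The edges $e_o$ of the occurrences of $u_i$ lie on $P_i^1$, and those of the occurrences of $\bar u_i$ lie on $P_i^0$.

(2) The piece of $v_j$ is a path with consecutive edges $e_{o_1},e_{o_2},f_j,f_j',e_{o_3}$. Here $o_1,o_2$ are the occurrences of $v_j$, and $o_3$ is the occurrence of $\bar v_j$.

(3) The piece of $c_\ell$ is a path with two edges $g_\ell,g_\ell'$.

(4) Arrange the pieces cyclically, and join the second end of each piece to the first end of the next by a new edge, called a *link*. The cycles going around the ring all have the same parity. If they are even, subdivide one link into two links.

The odd cycles of $G$ are exactly the cycles $C_\alpha$, for $\alpha\in\{0,1\}^r$, that go around the ring through $P_1^{\alpha_1},\dots,P_r^{\alpha_r}$. All of them are induced.

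Call the edges $f_j,f_j',g_\ell,g_\ell'$ *heavy* and all other edges *light*. The tiles are:

- $\{e\}$, for each light edge $e$;
- $T_j^1=\{f_j,f_j',e_{o_3}\}$ and $T_j^0=\{e_{o_1},e_{o_2},f_j,f_j'\}$, for each $j$, in the notation of (2);
- $S_o=\{g_\ell,g_\ell',e_o\}$, for each $\ell$ and each occurrence $o$ in $c_\ell$.

The construction takes polynomial time. View $\alpha\in\{0,1\}^r$ and $\beta\in\{0,1\}^q$ as assignments to the universal and existential variables. Directly from the definitions we have:

(5) An occurrence $o$ is true under $(\alpha,\beta)$ if and only if $e_o$ lies on $C_\alpha$ and in none of the tiles $T_j^{\beta_j}$.

The theorem follows from the next claim.

(6) $C_\alpha$ can be tiled if and only if $\alpha$ extends to an assignment satisfying $\varphi$.

*Sufficiency.* Let $(\alpha,\beta)$ satisfy $\varphi$. Take the tiles $T_j^{\beta_j}$, and take $S_o$ for one true occurrence $o$ in each clause. By (5), these tiles are disjoint and lie on $C_\alpha$. They cover all heavy edges, so singletons complete the tiling.

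*Necessity.* A tiling covers $f_j$ by some $T_j^{\beta_j}$, which defines $\beta$. It covers $g_\ell$ by some $S_o$ with $o$ in $c_\ell$. By (5), this occurrence is true under $(\alpha,\beta)$. ∎

From now on, $G$ and the tiles are those just constructed.

**Proof of Theorem 1.5.** In view of Lemma 2.2, only hardness remains. Let $A$ have the rows

$$\tfrac12\sum_{e\in F}\chi^e\quad(F\text{ a tile})\qquad\text{and}\qquad \chi^e\quad(e\text{ heavy}).$$

A tile touches at most five vertices and has at most two edges at each. So the entries of $A$ lie in $\{0,\frac12,1\}$, and each row has at most five nonzero entries.

The number of nonzero entries in the column of a vertex is its degree plus the number of nonsingleton tiles touching it. This is at most $3+2$ in the pieces (1), and at most $2+3$ elsewhere.

Let $p$ equal 2 at the common vertex of $f_j$ and $f_j'$ for each $j$, and at the common vertex of $g_\ell$ and $g_\ell'$ for each $\ell$. Let $p$ equal 1 at all other vertices, and put $b=Ap$. Divide each row of $A$ by its entry in $b$ to obtain a matrix $A'$ with $A'p=\mathbf 1$. The rows are as follows.

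| Row belongs to | Entry of $b$ | Row of $A'$ |
|---|---|---|
| a light edge $e$ | 1 | $\frac12\chi^e$ |
| a heavy edge $e$ | 3 | $\frac13\chi^e$ |
| $F=T_j^1$ or $F=S_o$ | 4 | $\frac18\sum_{e\in F}\chi^e$ |
| $F=T_j^0$ | 5 | $\frac1{10}\sum_{e\in F}\chi^e$ |

So $Ax\ge b$, $x\ge0$ meets requirement (1) of the theorem, and $A'x\ge\mathbf 1$, $x\ge0$ meets requirement (2). Both matrices satisfy hypotheses (a) and (b) of Theorem 2.3. By that theorem, it suffices to prove that the following are equivalent for every $\alpha$:

(7) $\alpha$ extends to an assignment satisfying $\varphi$;

(8) $A$ generates $\chi^{V(C_\alpha)}$;

(9) $A'$ generates $\chi^{V(C_\alpha)}$.

If (7) holds, then $C_\alpha$ has a tiling by (6), and the rows of its tiles add up to $\chi^{V(C_\alpha)}$. This gives (8). Since $b$ is positive and integral, (8) implies (9).

Assume (9), and expand each row in the representation as in the table. We obtain $\chi^{V(C_\alpha)}=\sum_e z_e\chi^e$ with $z\ge0$. Because $C_\alpha$ is induced and odd, $z_e=\frac12$ on its edges and $z_e=0$ elsewhere.

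Let $\lambda,\mu_1,\mu_0$ be the multipliers of the rows of $f_j,T_j^1,T_j^0$. The equation $z_{f_j}=\frac12$ reads

$$40\lambda+15\mu_1+12\mu_0=60.$$

Reducing modulo 3 gives $\lambda=0$, and then $(\mu_1,\mu_0)$ is $(4,0)$ or $(0,5)$. Put $\beta_j=1$ in the first case and $\beta_j=0$ in the second. In both cases, the row of $T_j^{\beta_j}$ alone contributes $\frac12$ to $z_e$ for every $e\in T_j^{\beta_j}$.

Next, $z_{g_\ell}=\frac12$ is not an integral multiple of $\frac13$. So for some occurrence $o$ in $c_\ell$, the row of $S_o$ has a positive multiplier. Then $z_{e_o}>0$, so $e_o$ lies on $C_\alpha$. As $z_{e_o}=\frac12$, this edge lies in no $T_j^{\beta_j}$. By (5), $(\alpha,\beta)$ satisfies $c_\ell$. This proves (7). ∎

**Remark.** In [5] the dual constraints of a system with sign constraints are written as $y^TA\le w^T$, and only $y$ must be integral. For fractional $A$ this asks less, since the multipliers of $x\ge0$ may be fractional. Theorem 1.5 also holds under that convention.

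Indeed, our yes-instances meet the stronger requirement. In a no-instance, the failing objective $\chi^{V(C_\alpha)}$ is minimized at the positive vector $p$, so those multipliers vanish in every dual optimum. In Lemma 2.2 one allows real coefficients on the active sign constraints, and the third alternative is still in NP.

**Proof of Theorem 1.6.** The system $Mx\ge0$ is totally dual $1/k$-integral if and only if $Ax\ge0$ is TDI, where $A=\frac1kM$. So the problem is in $\Pi_2^p$. By Lemma 2.1, the condition says that the rows of $A$ form a Hilbert basis.

Delete from $G$ one link $st$, and discard its singleton tile. The $s$–$t$ paths of the remaining graph are the paths $Q_\alpha=C_\alpha-st$, and $Q_\alpha$ can be tiled if and only if $C_\alpha$ can. Orient all edges along these paths. Subdivide each edge $e=(u,v)$ by a new vertex $m_e$, obtaining a bipartite graph $B$. Put

$$a_e=\chi^{\{u,m_e\}},\qquad a_e'=\chi^{\{m_e,v\}},\qquad a_0=(k-1)\chi^{\{s\}}+\chi^{\{t\}}.$$

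Let $A$ have the rows $\frac1ka_0$, all $a_e$, all $\frac1ka_e'$, and $\frac1k\sum_{e\in F}a_e$ for each remaining tile $F$. The entries of $kA$ lie in $\{0,\dots,k\}$, and the rows of $A$ span the same cone as the vectors $a_0,a_e,a_e'$. By (6), it suffices to show that the rows form a Hilbert basis if and only if every $Q_\alpha$ can be tiled.

*Sufficiency.* Write an integral vector $w$ of the cone as a nonnegative combination of linearly independent vectors among $a_0,a_e,a_e'$. Let $\theta$ be the fractional part of the coefficient of $a_0$. The edges of $B$ with nonintegral coefficients form a forest, by independence, and this forest has no leaf other than $s$ and $t$. If it is empty, coordinate $t$ shows that $\theta=0$, and $A$ generates $w$.

Otherwise the forest is the subdivision of some $Q_\alpha$. Walking from $t$ to $s$, we find fractional part $1-\theta$ on each $a_e'$ and $\theta$ on each $a_e$. Coordinate $s$ then shows that $j=k\theta$ is an integer. Up to a vector generated by $A$, therefore, $w$ equals

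$$j\cdot\frac1k\Big(a_0+\sum_{e\in E(Q_\alpha)}a_e\Big)+(k-j)\sum_{e\in E(Q_\alpha)}\frac1ka_e'.$$

A tiling of $Q_\alpha$ shows that $A$ generates this vector.

*Necessity.* The vector

$$w=\frac1k\Big(a_0+\sum_{e\in E(Q_\alpha)}\big(a_e+(k-1)a_e'\big)\Big)$$

is the incidence vector of the vertex set of the subdivided path $Q_\alpha$. Among $a_0,a_e,a_e'$, only the displayed vectors are supported on this set. They are linearly independent: a dependency with coefficient $\gamma$ on $a_0$ has $-\gamma$ on each $a_e'$ and $\gamma$ on each $a_e$, and coordinate $s$ gives $k\gamma=0$.

So in any representation of $w$ by the rows of $A$, the total coefficient of $a_e$ is $\frac1k$ on $Q_\alpha$ and 0 elsewhere. If the multipliers are nonnegative integers, no row $a_e$ is used, because $k\ge2$. The tiles that are used therefore partition $E(Q_\alpha)$. ∎

## 4 Fixed dimension

We encode tilings by numbers. Let $X=E\cup\{u_1,\dots,u_r\}$, and let $\mathcal S$ consist of the tiles and the sets

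$$R_i^\gamma=\{u_i\}\cup E(P_i^{1-\gamma})\qquad(1\le i\le r,\ \gamma\in\{0,1\}).$$

A partition of $X$ into members of $\mathcal S$ consists precisely of the sets $R_1^{\alpha_1},\dots,R_r^{\alpha_r}$, for some $\alpha$, together with a tiling of $C_\alpha$.

Number the elements of $X$ as $1,\dots,\nu$. Put $N=2^r$ and $L=5\nu^2N$, and define

$$\varepsilon_j=\frac1\nu+L^{-j}\quad(j<\nu),\qquad \varepsilon_\nu=\frac1\nu-\sum_{j<\nu}L^{-j}.$$

These numbers have polynomial size, add up to 1, and are at least $\frac1{2\nu}$. Write $\varepsilon(S)=\sum_{j\in S}\varepsilon_j$.

**Lemma 4.1** *If $k_1,\dots,k_\nu$ are nonnegative integers and $h=\sum_jk_j\varepsilon_j$ is an integer not exceeding $N$, then $k_j=h$ for all $j$.*

**Proof.** We have $k_j\le2\nu N$ for all $j$. The number

$$\eta=\sum_{j<\nu}(k_j-k_\nu)L^{-j}=h-\frac1\nu\sum_jk_j$$

is an integral multiple of $1/\nu$, and $|\eta|\le4\nu N/L<1/\nu$. So $\eta=0$. If some $k_j\ne k_\nu$, then for the largest such $j$ we get $L\mid k_j-k_\nu$. This is impossible, since $2\nu N<L$. So all $k_j$ are equal, and their common value is $h$. ∎

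**Proof of Theorem 1.7.** Adding a variable that appears only in its own sign constraint affects neither property, by Lemma 2.1. So hardness needs to be shown only in the smallest dimension claimed.

*Hardness for $n=2$.* Let $A$ have the rows

$$(1,N),\qquad \Big(\frac{\varepsilon(F)}N,\ 0\Big)\ \text{ for each tile }F,\qquad \Big(\frac{\varepsilon(R_i^\gamma)+2^{i-1}}N,\ \gamma2^{i-1}\Big)\ \text{ for each }R_i^\gamma.$$

Every row $(a_1,a_2)$ except the first satisfies $0\le a_2<Na_1$. So the rows span $K=\operatorname{cone}\{(1,0),(1,N)\}$.

The system $Ax\ge A\mathbf 1$, $x\ge0$ has two vertices, $(1,1)$ and $(N+1,0)$. At the second vertex the active rows are $(1,N)$ and $(0,1)$, which form a basis of $\mathbb Z^2$. At the first vertex they are the rows of $A$. Every integral vector in $K$ is a sum of vectors $(1,z)$ with $z\in\{0,\dots,N\}$. By Lemma 2.1, the system is thus TDI if and only if $A$ generates $(1,z)$ for $z=0,\dots,N-1$.

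Write $z=\sum_i\alpha_i2^{i-1}$ with $\alpha\in\{0,1\}^r$. We claim that $A$ generates $(1,z)$ if and only if $C_\alpha$ can be tiled. By (6), this gives $\Pi_2^p$-hardness.

Given a tiling, add the rows of its tiles and the rows of the sets $R_i^{\alpha_i}$. The first coordinate of the sum is $(1+(N-1))/N=1$, and the second is $z$.

Conversely, take a representation of $(1,z)$. It does not use the row $(1,N)$, since $z<N$. Let $k_j$ count, with multiplicity, the sets used that contain $j\in X$. The first coordinate gives

$$\sum_{j\in X}k_j\varepsilon_j+\sum_{i=1}^r2^{i-1}k_{u_i}=N.$$

The first sum is therefore an integer $h\le N$. By Lemma 4.1, all $k_j$ equal $h$. So $h+h(N-1)=N$, and $h=1$. Thus the sets used partition $X$. The second coordinate shows that they include every $R_i^{\alpha_i}$, and the others tile $C_\alpha$.

*Hardness for $n=1$.* Take $r=0$, so that the sentence is an instance of 3SAT and $X=E$. Consider the system consisting of $x\ge0$ and $\varepsilon(F)x\ge\varepsilon(F)$ for all tiles $F$. It is TDI if and only if the numbers $\varepsilon(F)$ generate 1. By Lemma 4.1 and (6), this happens if and only if $\varphi$ is satisfiable.

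In dimension one, adding $1$ or $-1$ to a Hilbert basis gives a Hilbert basis. So TDI and box-TDI coincide there, and both problems are NP-hard.

*Membership.* By Lemma 2.2 and the last observation, it remains to show that Problem 1.3 is in NP for fixed $n$. Edmonds and Giles [7] (see also [3]) proved that a nonempty box-TDI polyhedron can be defined by a system whose matrix has entries in $\{0,\pm1\}$. Hence, for a box-TDI system, each normal cone $\operatorname{cone}(H(x))$ is spanned by the $\{0,\pm1\}$-vectors it contains.

For fixed $n$, the sets $H(x)$ can be listed in polynomial time, because the affine hull of a face is determined by at most $n$ rows. So this necessary condition can be tested in polynomial time.

Suppose it holds. Then each $\operatorname{cone}(H(x)\cup J)$ is spanned by $\{0,\pm1\}$-vectors. By Carathéodory's theorem, each of its integral vectors is a sum of integral vectors of the cone with maximum norm at most $n$. There are only polynomially many triples $(H(x),J,w)$ with $w$ such a vector. By Lemma 2.1, one integral representation of polynomial size for each triple is a certificate. ∎

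## 5 Matrices with bounded row sums

Let $A$ be a $0$–$1$ matrix with two 1's in each column. We may assume that it has no zero row, since otherwise $Ax\ge\mathbf 1$ is infeasible. Then $A$ is the vertex-edge incidence matrix of a graph $\Gamma$ without isolated vertices. Following [5], call $\Gamma$ *quasi-bipartite* if deleting the vertices of any odd cycle leaves an isolated vertex. We use three results of Ding, Feng, and Zang [5, Theorems 2.1, 2.3, and 2.4].

(a) The system $Ax\ge\mathbf 1$, $x\ge0$ defines an integral polyhedron if and only if $\Gamma$ is quasi-bipartite.

(b) It is TDI, and equivalently box-TDI, if and only if $\Gamma$ is quasi-bipartite and no component has a spanning $K_4$.

(c) Call two vertices of degree two *twins* if they have the same neighbors. In a connected simple quasi-bipartite graph other than $K_4$, every odd cycle contains a neighbor of a vertex of degree one, or both neighbors of a pair of twins.

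**Proof of Theorem 1.8.** Suppose first that $d\le3$. By (a) and (b), it suffices to test whether a connected simple graph $\Gamma\ne K_4$ of maximum degree at most three is quasi-bipartite. Let $Y$ be the set of vertices adjacent to a vertex of degree one or to a pair of twins. We claim that $\Gamma$ is quasi-bipartite if and only if $\Gamma-Y$ is bipartite. The latter can be tested in polynomial time.

Necessity follows from (c). Conversely, let an odd cycle $C$ contain $y\in Y$. If $y$ has a neighbor of degree one, that neighbor is isolated in $\Gamma-V(C)$. Otherwise $y$ is adjacent to a pair of twins. Since $y$ has degree at most three, $C$ passes through one twin, and hence through both of its neighbors. It cannot contain both twins, for then it would have length four. The other twin is isolated in $\Gamma-V(C)$, and the claim follows.

Now let $d\ge4$. Membership in co-NP is known [15]. For hardness we modify the reduction of [5] so that each vertex serves at most one occurrence.

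Given an instance of 3SAT, form a piece with two paths for each variable, labeled by its truth values. Form a piece with three paths for each clause, labeled by its occurrences. The paths of a piece are internally disjoint, share their ends, and have even length at least four. Join the pieces into an odd ring as in step (4) of Section 3.

For each occurrence $o$, choose an inner vertex $y_o$ on the path labeled $o$. Also choose an inner vertex $y_o'$ on the path labeled by the truth value that makes $o$ false. We take the paths long enough for all these vertices to be distinct. Add two new vertices adjacent to exactly $y_o$ and $y_o'$. The resulting graph $\Gamma$ is connected, has more than four vertices, and has maximum degree four.

An odd cycle containing some pair $\{y_o,y_o'\}$ misses one of the two vertices added for $o$, and so leaves that vertex isolated.

An odd cycle containing no such pair uses no added vertex. It therefore goes around the ring and selects one path from each piece. Its deletion leaves no isolated vertex, because every unused path has at least three inner vertices and every added vertex keeps a neighbor. Such a cycle amounts to a truth assignment together with a true occurrence in each clause.

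Hence $\Gamma$ is quasi-bipartite if and only if the formula is unsatisfiable. By (a) and (b), all three problems are co-NP-hard. ∎

## References

[1] M.L. Balinski, Integer programming: methods, uses, computation, *Management Sci.* **12** (1965), 253–313.

[2] P. Chervet, R. Grappe, M. Lacroix, F. Pisanu, and R. Wolfler Calvo, Hard problems on box-totally dual integral polyhedra, *Discrete Optim.* **50** (2023), 100810.

[3] W. Cook, On box totally dual integral polyhedra, *Math. Program.* **34** (1986), 48–61.

[4] W. Cook, L. Lovász, and A. Schrijver, A polynomial-time test for total dual integrality in fixed dimension, *Math. Programming Stud.* **22** (1984), 64–69.

[5] G. Ding, L. Feng, and W. Zang, The complexity of recognizing linear systems with certain integrality properties, *Math. Program.* **114** (2008), 321–334.

[6] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185–204.

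[7] J. Edmonds and R. Giles, Total dual integrality of linear inequality systems, in: *Progress in Combinatorial Optimization* (W.R. Pulleyblank, ed.), Academic Press, Toronto, 1984, pp. 117–129.

[8] M.R. Garey and D.S. Johnson, *Computers and Intractability*, W.H. Freeman, New York, 1979.

[9] F.R. Giles and W.R. Pulleyblank, Total dual integrality and integer polyhedra, *Linear Algebra Appl.* **25** (1979), 191–196.

[10] S. Matsubara, The computational complexity of the Frobenius problem, arXiv:1602.05657, 2016.

[11] A. McLoughlin, The complexity of computing the covering radius of a code, *IEEE Trans. Inform. Theory* **30** (1984), 800–804.

[12] J. Pap, Recognizing conic TDI systems is hard, *Math. Program.* **128** (2011), 43–48.

[13] C.H. Papadimitriou and M. Yannakakis, On recognizing integer polyhedra, *Combinatorica* **10** (1990), 107–109.

[14] T. Rothvoss, A note on the $\Sigma_2^P$-completeness of the Frobenius number, arXiv:2608.30036, 2026.

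[15] A. Schrijver, *Theory of Linear and Integer Programming*, John Wiley & Sons, New York, 1986.

[16] L.J. Stockmeyer, The polynomial-time hierarchy, *Theoret. Comput. Sci.* **3** (1976), 1–22.

[17] C.A. Tovey, A simplified NP-complete satisfiability problem, *Discrete Appl. Math.* **8** (1984), 85–89.

[18] C. Wrathall, Complete sets and the polynomial-time hierarchy, *Theoret. Comput. Sci.* **3** (1976), 23–33.
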